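# Dynamic principal component analysis through eigenvalue crossings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global approach to dynamic principal component analysis allows eigenvalues to exchange their order over time. Its rate $m^{-4}+n^{-1}$, for $n$ subjects observed at $m$ common times, rests on a gap between the eigenvalues at every observed time. We remove this condition. The dimension is fixed, the eigen-frame lies in a known Hölder ball, fourth moments are bounded, and dependence within subjects is arbitrary. Up to constants, we determine the minimax integrated squared error of each dynamic eigenvector, for every design and every eigenvalue configuration. The lower bound requires eigenvalues that are bounded away from zero and small enough for Gaussian laws to meet the moment bound. An estimator based on weighted commutators attains the rate without knowing the eigenvalues, provided the rate is below an explicit negative power of $\log m$. A two-dimensional example shows that its additional error in the remaining cases cannot be avoided in general. For twice differentiable frames on a regular grid, a transversal crossing changes the minimax rate to $m^{-4}+n^{-5/6}$.

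*Keywords:* Commutator; eigenvalue crossing; minimax rate; optimal recovery; orthogonal matrix group

## 1. Introduction

Principal component analysis describes a random vector by the eigenvectors of its covariance matrix. For longitudinal data these eigenvectors trace out curves, and the associated variances may overtake one another. Shao and Yao (2025) proposed to estimate the entire smooth eigen-frame and to rank its columns by the $L^p$ norms of their eigenvalue functions. Their main result (Theorem 2) is the rate $O_p(m^{-4}+n^{-1})$ for twice differentiable frames. It assumes that the smallest gap $\kappa$ between eigenvalues at the observed times is positive, and the rate does not display the dependence on $\kappa$.

Eigenvalues can exchange order while keeping a fixed gap only by jumping. If they move continuously, $\kappa$ tends to zero as the grid is refined. This already happens in the opening example of Shao and Yao (2025), where $\lambda_1(t)=1.2-0.4t$ and $\lambda_2(t)=0.8+0.2t$ meet at $t=2/3$. Near such a point the sample eigenvectors are unreliable, and the frame must be recovered from neighbouring times. How accurately this can be done is the subject of this paper.

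In related work, Hu and Yao (2024) estimate sparse dynamic principal subspaces under a gap at every time. Motta, Wu and Pourahmadi (2023) align and match eigenvectors around coalescing eigenvalues. Chen et al. (2024) develop a detection procedure for such regions in matrix factor models, while their distribution theory assumes distinct eigenvalues. To our knowledge, the minimax rate at a crossing has not been determined. The benchmark $m^{-2\beta}+n^{-1}$ for smoothness $\beta$ comes from mean estimation on a common grid (Cai and Yuan, 2011). A local loss of information also slows regression with a vanishing design density (Gaïffas, 2005; Antoniadis, Pensky and Sapatinas, 2014). In our problem the location and extent of that loss depend on unknown eigenvalues, and the errors are arbitrarily dependent over time.

Several of our tools are borrowed. Diagonalizing noisy matrices through a matrix that nearly commutes with them is the idea of Maehara and Murota (2011). Our weights come from the duality of optimal recovery (Micchelli and Rivlin, 1977; Donoho, 1994), used in the manner of Pietsch's (1967) domination theorem. The nearest-frame matching and the ranking by $L^p$ norms follow Shao and Yao (2025).

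In summary, we work in fixed dimension with a Hölder frame and bounded fourth moments. First, we characterize the minimax rate for each design and each nondegenerate eigenvalue configuration, without logarithmic factors. Second, we give one estimator that needs only the Hölder class and attains this rate up to an explicit adaptation term, which is sharp in general. Third, we evaluate the rate on regular grids for crossings and near-crossings of any polynomial order. The rate of Shao and Yao (2025) is the case of separated eigenvalues. For their opening example the minimax rate is instead $m^{-4}+n^{-5/6}$.

## 2. Model and motivation

### 2.1. Model setup

Let $X$ be a centered process on $[0,1]$ with values in $\mathbb R^d$, $d\ge2$, and covariance
$$\Sigma(t)=P(t)\,\mathrm{diag}\{\lambda_1(t),\dots,\lambda_d(t)\}\,P(t)^T,\qquad P(t)=(e_1(t),\dots,e_d(t))\in O(d).$$
We observe $n\ge2$ independent copies of $X$ at times $0\le t_1<\dots<t_m\le1$, and write $\Sigma_j=\Sigma(t_j)$. The array $\lambda=(\lambda_k(t_j))_{k,j}$ is called the *profile*. It need not be ordered or continuous, and it may contain ties.

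The Euclidean and Hilbert–Schmidt norms are written $\|\cdot\|$. For $\beta>0$, put $r=\lceil\beta\rceil-1$ and
$$\|f\|_\beta=\max\Big\{\max_{0\le i\le r}\|f^{(i)}\|_\infty,\ \sup_{s\ne t}\frac{|f^{(r)}(s)-f^{(r)}(t)|}{|s-t|^{\beta-r}}\Big\}.$$
For a matrix function we take the maximum over entries. We use the standard bounds $\|fg\|_\beta\le C\|f\|_\beta\|g\|_\beta$ and $|f(s)-f(t)|\le\|f\|_\beta|s-t|^{\min(\beta,1)}$.

Let $\mathcal G$ be the group of signed permutation matrices. The losses of an $O(d)$-valued estimator $\hat P=(\hat e_1,\dots,\hat e_d)$ are
$$\mathcal L_k=\min_{l,\ s=\pm1}\int_0^1\|s\hat e_l(t)-e_k(t)\|^2dt,\qquad \mathcal L=\min_{G\in\mathcal G}\int_0^1\|\hat P(t)G-P(t)\|^2dt.$$
One labelling must therefore serve for the whole interval. Moving the minima inside the integrals gives weaker losses $\mathcal L_k^\circ$ and $\mathcal L^\circ$. The latter is equivalent, up to constants, to the loss $\int d_N^2$ of Shao and Yao (2025), where $d_N$ is the Riemannian distance on $N=O(d)/\mathcal G$. We have
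$$\sum_k\mathcal L_k^\circ\le\mathcal L^\circ\le\mathcal L\le 8d\sum_k\mathcal L_k. \tag{1}$$
For the last inequality, if every $\mathcal L_k<1/2$, then the minimizing columns are distinct and $\mathcal L=\sum_k\mathcal L_k$. Otherwise use $\mathcal L\le4d$.

### 2.2. Motivation and reformulation

Write $[S,A]=SA-AS$. For any symmetric matrix $A$,
$$e_k(t)^T[\Sigma(t),A]\,e_l(t)=\{\lambda_k(t)-\lambda_l(t)\}\,e_k(t)^TA\,e_l(t). \tag{2}$$
This identity is exact and involves no division by a gap. Suppose a smooth curve $A(t)$ commutes with each $\Sigma_j$ up to an error $n^{-1/2}$. Then $f=e_k^TAe_l$ is smooth and satisfies $a^{kl}_j|f(t_j)|\lesssim1$, where
$$a^{kl}_j=\sqrt n\,|\lambda_k(t_j)-\lambda_l(t_j)|.$$

We are thus led to ask how large such a function can be. For a closed interval $I\subset[0,1]$ and $a\in[0,\infty)^m$, define the *envelope* and its squared integral by
$$\omega_I(t;a)=\sup\{|f(t)|:\ \|f\|_\beta\le1,\ a_j|f(t_j)|\le1\text{ for all }t_j\in I\},\qquad \Omega_I(a)=\int_I\omega_I(t;a)^2dt .$$
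The subscript is dropped when $I=[0,1]$. The minimax rates will turn out to be
$$\Omega_k=\sum_{l\ne k}\Omega(a^{kl}),\qquad \Omega_*=\sum_k\Omega_k. \tag{3}$$

Requiring a small commutator at all observed times simultaneously would cost a factor growing with $m$. We avoid this by using a weighted average, with weights placed on the times that determine the envelope.

## 3. Dynamic principal components estimation

### 3.1. Candidate curves and weights

The procedure takes as input $\beta$ and a bound $L\ge1$ on $\|P\|_\beta$. Let $D=\mathrm{diag}(1,\dots,d)$ and $A^*=PDP^T$. We fix three quantities, which depend only on $(d,\beta,L)$.

- A number $L_1\ge L$ such that $\|P\|_\beta\le L$ implies $\|A^*\|_\beta\le L_1$.
- An integer $B$ with $dL_1B^{-\min(\beta,1)}\le\epsilon_0:=1/(14d)$. The intervals $I_b=[(b-1)/B,b/B]$ are called *blocks*.
- A finite set $\mathcal N\subset O(d)$ such that every $ODO^T$, $O\in O(d)$, is within $1/8$ of $QDQ^T$ for some $Q\in\mathcal N$.

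For a block $I$ with midpoint $c_I$, let $\mathcal A_I$ consist of the symmetric matrix functions $A$ on $[0,1]$ with
$$\|A\|_\beta\le L_1,\qquad \min_{Q\in\mathcal N}\|A(c_I)-QDQ^T\|\le1/8.$$
This class contains $A^*$ and is a finite union of convex sets. Both $P$ and any $A\in\mathcal A_I$ oscillate by at most $\epsilon_0$ on $I$. By Weyl's inequality, the $l$th smallest eigenvalue of $A(t)$, $t\in I$, is within $1/4$ of $l$. These eigenvalues are therefore at least $1/2$ apart, and $A$ has a continuous eigen-frame on $I$.

Given $a$ and $t\in I$, let $w(t)=(w_j(t))_{t_j\in I}$ minimize the convex function
$$\Phi_t(w)=\sum_{t_j\in I}|w_j|+\sup_{\|f\|_\beta\le1}\Big|f(t)-\sum_{t_j\in I}w_ja_jf(t_j)\Big|.$$
The weights associated with $a$ are
$$\mu^I_j(a)=\frac1{\Omega_I(a)}\int_I\omega_I(t;a)\,|w_j(t)|\,dt. \tag{4}$$

### 3.2. Estimation of eigen-frame

Put $\ell_m=\log(em)$ and $J=\lceil8\log(d^2m^{1+2\beta})\rceil$. From the first $n_1=\lfloor n/2\rfloor$ subjects, form $J$ disjoint groups of size $\lfloor n_1/J\rfloor$. Let $\tilde\Sigma_j$ be the entrywise median of the group averages of $X_i(t_j)X_i(t_j)^T$. This is the median-of-means estimator; see Lugosi and Mendelson (2019). If $J>n_1$, set $\tilde\Sigma_j=0$. Let $\hat\Sigma_j$ be the average of $X_i(t_j)X_i(t_j)^T$ over the other $n-n_1$ subjects.

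**Algorithm 1.** Perform steps 1–3 on each block $I=I_b$.

1. Minimize $\max_{t_j\in I}\|[\tilde\Sigma_j,A(t_j)]\|$ over $A\in\mathcal A_I$. Let $\tilde v_1,\dots,\tilde v_d$ be the continuous eigenvectors of a minimizer, and put $\tilde\lambda_{l,j}=\tilde v_l(t_j)^T\tilde\Sigma_j\tilde v_l(t_j)$.
2. Set $\bar a^{kl}_j=\sqrt n\,|\tilde\lambda_{k,j}-\tilde\lambda_{l,j}|+\sqrt{\ell_m}$ and $\mu_j=\sum_{k<l}\mu^I_j(\bar a^{kl})$.
3. Let $\hat A_b$ minimize $\sum_{t_j\in I}\mu_j\|[\hat\Sigma_j,A(t_j)]\|^2$ over $A\in\mathcal A_I$, and let $V_b$ be its continuous eigen-frame on $I$.
4. Let $G_1$ be the identity. For $b\ge2$, let $G_b\in\mathcal G$ minimize $\|V_b(s)G-V_{b-1}(s)G_{b-1}\|$ at $s=(b-1)/B$. Output $\hat P=V_bG_b$ on $I_b$, using the left block at a common endpoint.

The *oracle version* uses $a^{kl}$ in place of $\bar a^{kl}$. All minimizations can be taken over compact sets, with jointly continuous criteria, and we choose Borel measurable minimizers (Brown and Purves, 1973). Steps 1 and 3 each amount to $|\mathcal N|$ convex problems. The output has at most $B-1$ discontinuities.

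### 3.3. Selection of principal components

For $1\le p<\infty$, define
$$R_k^p=\sum_{j=2}^m(t_j-t_{j-1})\lambda_k(t_j)^p,\qquad \hat R_l^p=\sum_{j=2}^m(t_j-t_{j-1})\,|\hat e_l(t_j)^T\tilde\Sigma_j\hat e_l(t_j)|^p .$$
Let $\hat e_{(k)}$ be the column of $\hat P$ with the $k$th largest value of $\hat R_l$. If $\lambda_k$ is Riemann integrable and the mesh of the design tends to zero, then $R_k\to\|\lambda_k\|_{L^p}$.

## 4. Theoretical properties

**Assumption 1.** $\max_jE\|X(t_j)\|^4\le K$ and $\|P\|_\beta\le L$, where $L\ge1$.

Let $\mathcal M(\lambda)$ be the set of pairs, consisting of a law of $(X(t_j))_{j\le m}$ and a frame $P$, that satisfy Assumption 1 with profile $\lambda$. The frame is part of the parameter because the law need not identify it. The next assumption is used only for lower bounds. Its second part puts the Gaussian laws with profile $\lambda$ within the moment bound.

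**Assumption 2.** For all $k$ and $j$, $\lambda_k(t_j)\ge\lambda_0>0$ and $3\{\sum_l\lambda_l(t_j)\}^2\le K$.

Constants $c,C$, including those implicit in $\asymp$, depend only on $d,\beta,L,K$ and, where they occur, on $\lambda_0$ and the constants $C_0,\gamma$ of Assumption 3. They do not otherwise depend on $n$, $m$, the design or the profile.

**Theorem 1.** *For every design, every profile satisfying Assumption 2, and every $k$,*
$$c\,\Omega_k\le\inf_{\hat P}\sup_{\mathcal M(\lambda)}E\mathcal L_k^\circ\le\inf_{\hat P}\sup_{\mathcal M(\lambda)}E\mathcal L_k\le C\,\Omega_k .$$
*The same holds with $\mathcal L^\circ,\mathcal L,\Omega_*$ in place of $\mathcal L_k^\circ,\mathcal L_k,\Omega_k$. The lower bounds already hold for Gaussian laws and infinitely differentiable frames. The upper bounds are attained by the oracle version and do not need Assumption 2.*

The rate for $e_k$ involves only the gaps between $\lambda_k$ and the other eigenvalues. The others may coincide among themselves, as in a spiked model. The next result concerns the data-driven estimator. Put
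$$\psi(x)=x+(\ell_mx)^{2\beta+1}.$$

**Theorem 2.** *Under Assumption 1, for every design and every profile, Algorithm 1 satisfies*
$$E\mathcal L_k\le C\psi(\Omega_k)\quad(1\le k\le d),\qquad E\mathcal L\le C\psi(\Omega_*).$$
*In particular, $E\mathcal L_k\le C\Omega_k$ whenever $\Omega_k\le\ell_m^{-1-1/(2\beta)}$. If in addition $R_k-R_{k+1}\ge\tau>0$ for all $k<d$, then, with a constant depending also on $\tau$,*
$$E\sum_k\min_{s=\pm1}\int_0^1\|s\hat e_{(k)}(t)-e_k(t)\|^2dt\le C_\tau\psi(\Omega_*).$$

To obtain explicit rates, we describe how two eigenvalues approach each other.

**Assumption 3** (for a pair $k\ne l$). With $t_0=0$ and $t_{m+1}=1$, we have $\max_{0\le j\le m}(t_{j+1}-t_j)\le C_0/m$. There are $\gamma>0$, $\kappa\in[0,1]$ and a nonempty set $Z\subset[0,1]$ of at most $C_0$ points such that
$$C_0^{-1}\le\frac{|\lambda_k(t_j)-\lambda_l(t_j)|}{\kappa+\mathrm{dist}(t_j,Z)^\gamma}\le C_0\qquad(1\le j\le m),$$
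with the convention $0/0=1$.

For such a pair, define
$$h_*=\max\{\kappa^{1/\gamma},\,n^{-1/(2\beta+2\gamma)}\},\qquad \Psi_{kl}=\begin{cases}n^{-1},&\gamma<1/2,\\ n^{-1}\log(e/h_*),&\gamma=1/2,\\ n^{-1}h_*^{1-2\gamma},&\gamma>1/2.\end{cases}$$

**Theorem 3.** *Fix $k$. Suppose that Assumption 1 holds and that Assumption 3 holds for each pair $(k,l)$, $l\neq k$, with $\gamma,\kappa,Z$ allowed to depend on $l$. Then, uniformly in $\kappa$,*
$$\Omega_k\asymp m^{-2\beta}+\max_{l\ne k}\Psi_{kl}.$$
*Algorithm 1 has $E\mathcal L_k\le C\Omega_k$, provided that a design with $m>n^{1/\beta}$ is first thinned to the points nearest to $i/m'$, $1\le i\le m'=\lceil n^{1/\beta}\rceil$. Under Assumption 2 this rate is minimax. If Assumption 3 holds for all pairs, the same conclusions hold for $\mathcal L$ and $\Omega_*$, with the maximum taken over all pairs.*

For twice differentiable frames, that is $\beta=2$, Theorem 3 gives the following rates.

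| Gap between the two eigenvalues | Minimax rate |
|---|---|
| bounded away from zero | $m^{-4}+n^{-1}$ |
| crossing of order $\gamma<1/2$ | $m^{-4}+n^{-1}$ |
| crossing of order $\gamma=1/2$ | $m^{-4}+n^{-1}\log n$ |
| transversal crossing, $\gamma=1$ | $m^{-4}+n^{-5/6}$ |
| tangency, $\gamma=2$ | $m^{-4}+n^{-5/8}$ |
| near-crossing with minimal gap $\kappa$, $\gamma=1$ | $m^{-4}+\min\{(n\kappa)^{-1},n^{-5/6}\}$ |

The first row is the rate of Shao and Yao (2025), here in expectation and uniformly over the model. Their opening example, with $d=2$ and $K\ge12$, belongs to the fourth row. Its phase transition occurs at $m\asymp n^{5/24}$ rather than $n^{1/4}$. Above this threshold no estimator attains $m^{-4}+n^{-1}$ uniformly over the model.

The second term of $\psi$ is the price of not knowing the profile. It arises when the information is carried by a few isolated times that cannot be located.

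**Theorem 4.** *Let $d=2$, $K\ge12$ and $t_j=j/m$. There are constants $c,C,m_0$ such that, if*
$$m\ge m_0,\qquad n\ge\ell_m^{1+1/(2\beta)},\qquad \ell_m^{-1-1/(2\beta)}\le x\le\ell_m^{-1},$$
*then*
$$\inf_{\hat P}\ \sup_{\lambda:\ \Omega_*\le Cx}\ \sup_{\mathcal M(\lambda)}E\mathcal L^\circ\ge c\,\psi(x).$$
*The supremum may be restricted to profiles satisfying Assumption 2 with $\lambda_0=1/2$.*

Like Shao and Yao (2025), we place no restriction on the trajectories or on their temporal dependence, and the lower bounds use this freedom. Smaller models may allow faster rates. We do not track the dependence on $d$, adapt to $\beta$ or $L$, or claim a bound on computing time.

## Appendix A: Properties of the envelope

Throughout the appendices, $I$ is a block or $[0,1]$. Fix a $C^\infty$ function $\chi$ with values in $[0,1]$, supported in $[1/4,3/4]$ and equal to one on $[1/3,2/3]$. For $0<h\le1$ and small $c$, the bump
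$$b_{t,h}(x)=ch^\beta\chi\{(x-t)/h+1/2\}$$
has $\|b_{t,h}\|_\beta\le1$, equals $ch^\beta$ at $t$, and vanishes at distance more than $h/4$ from $t$.

The envelope is continuous, being a supremum of equicontinuous functions, and is at most one. Taking $h$ to be the distance from $t$ to the design gives $\omega_I(t;a)\ge ch^\beta$, so $\Omega_I(a)>0$. This distance is at least $1/(4m)$ on a set of measure at least $1/2$. Also $\lambda_k(t_j)\le\sqrt K$ under Assumption 1, so the constant function $cn^{-1/2}$ is feasible for $a^{kl}$. Hence
$$\Omega(a^{kl})\ge c\,(m^{-2\beta}+n^{-1}). \tag{5}$$
Rescaling feasible functions shows that, for $C\ge1$,
$$a_j\le Ca'_j\ \text{ for all }t_j\in I\quad\Longrightarrow\quad\Omega_I(a')\le C^2\Omega_I(a). \tag{6}$$

**Lemma 1.** *The weights (4) sum to at most one, and every $f$ with $\|f\|_\beta<\infty$ satisfies*
$$\int_If^2\le\Omega_I(a)\Big\{\|f\|_\beta^2+\sum_{t_j\in I}\mu_j^I(a)\,a_j^2f(t_j)^2\Big\}.$$

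*Proof.* Write $\omega(t)=\omega_I(t;a)$. It is the norm of the functional $f\mapsto f(t)$ with respect to $\max\{\|f\|_\beta,\max_{t_j\in I}a_j|f(t_j)|\}$. The map $f\mapsto(f,(a_jf(t_j))_j)$ embeds this normed space isometrically in the product of the Hölder space and a finite-dimensional $\ell_\infty$ space, with the maximum norm. The Hahn–Banach theorem gives a representation
$$f(t)=\phi(f)+\sum_jw_ja_jf(t_j),\qquad\|\phi\|+\sum_j|w_j|=\omega(t).$$
Thus $\min_w\Phi_t(w)\le\omega(t)$. The reverse inequality holds because $|f(t)|\le\Phi_t(w)$ for every feasible $f$ and every $w$.

For the minimizer $w(t)$, put $z(t)=\omega(t)-\sum_j|w_j(t)|\ge0$. Then
$$|f(t)|\le z(t)\|f\|_\beta+\sum_j|w_j(t)|\,a_j|f(t_j)|,$$
and the Cauchy–Schwarz inequality gives
$$f(t)^2\le\omega(t)\Big\{\omega(t)\|f\|_\beta^2+\sum_j|w_j(t)|\,a_j^2f(t_j)^2\Big\}.$$
Integration over $I$ proves the inequality. The bound on the total weight follows from $\sum_j|w_j(t)|\le\omega(t)$. ∎

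The envelope is defined by a different extremal function at each $t$. The next lemma shows that a single function realizes its integral, up to a constant.

**Lemma 2.** *There is a $C^\infty$ function $f$, supported in the interior of $I$, such that*
$$\|f\|_\beta\le1,\qquad a_j|f(t_j)|\le1\quad(1\le j\le m),\qquad \int f^2\ge c\,\Omega_I(a).$$
*Consequently $\Omega_I(a)\le C\Omega(a)$.*

*Proof.* For each $t\in I$ with $\omega_I(t;a)>0$, choose a feasible $f_t$ with $|f_t(t)|\ge\omega_I(t;a)/2$. Put
$$\rho_t=\max_{0\le i\le r}|f_t^{(i)}(t)|^{1/(\beta-i)}\in(0,1],$$
so that $\omega_I(t;a)\le2\rho_t^\beta$. For a constant $\epsilon\le1/(2B)$ chosen below, let $U_t\subset I$ be a closed interval of length $h_t=\epsilon\rho_t$ with $t$ as an endpoint. Let $\chi_t$ be $\chi$ transported affinely to $U_t$, and set $\phi_t=f_t\chi_t$.

*Smoothness of $\phi_t$.* Taylor's formula gives $|f_t^{(i)}|\le C\rho_t^{\beta-i}$ on $U_t$ for $i\le r$. The $(\beta-r)$-Hölder seminorm of $f_t^{(i)}$ on $U_t$ is therefore at most $C\rho_t^{r-i}$; for $i=r$ this is the assumption $\|f_t\|_\beta\le1$. The function $\chi_t^{(i)}$ has supremum at most $Ch_t^{-i}$ and seminorm at most $Ch_t^{-i-(\beta-r)}$. Leibniz's rule yields $\|\phi_t\|_\beta\le C_\epsilon$.

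*Size of $\phi_t$.* Let $p_t$ be the Taylor polynomial of $f_t$ at $t$, of degree $r$. By equivalence of norms on polynomials, its root mean square over the middle third of $U_t$ is at least
$$c\max_{i\le r}h_t^i|f_t^{(i)}(t)|\ge c\,\epsilon^r\rho_t^\beta ,$$
with $c$ depending only on $r$. On $U_t$ we have $|f_t-p_t|\le\epsilon^\beta\rho_t^\beta$. Since $\beta>r$, we can fix $\epsilon$ so that this remainder is at most half the preceding bound. Then $\int\phi_t^2\ge c\rho_t^{2\beta+1}$.

*Covering.* By the basic covering theorem (Heinonen, 2001, Theorem 1.2 and its proof), there is a countable disjoint subfamily $\{U_{s_i}\}$ such that each $U_t$ meets some $U_{s_i}$ with $h_{s_i}\ge h_t/2$. Then $t$ lies in the fivefold enlargement of $U_{s_i}$, and $\omega_I(t;a)\le C\rho_{s_i}^\beta$. Hence
$$\Omega_I(a)\le C\sum_i\rho_{s_i}^{2\beta+1}<\infty.$$

Choose finitely many indices carrying half of this sum, and add the corresponding $\phi_{s_i}$. Their supports are disjoint, so the sum has Hölder norm at most $2C_\epsilon$. It meets the constraints at the design points in $I$ because $|\phi_t|\le|f_t|$, and it vanishes outside a compact subset of the interior of $I$. Convolution with a narrow smooth probability kernel does not increase the Hölder norm and changes the function uniformly by as little as we wish. After this smoothing and division by a constant, we obtain $f$.

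Finally, $|f|\le\omega(\cdot\,;a)$ on $[0,1]$, which gives the last assertion. ∎

## Appendix B: Proofs of the main results

Lemmas 3–6 are stated and proved in Appendix C.

### B.1. Proof of Theorem 2 and of the upper bounds in Theorem 1

**Step 1: the fitted commutator.** Fix a block $I=I_b$, and put
$$W=n\sum_{t_j\in I}\mu_j\|\hat\Sigma_j-\Sigma_j\|^2.$$
The weights are independent of the $\hat\Sigma_j$ and sum to at most $d^2$. Since $E\|\hat\Sigma_j-\Sigma_j\|^2\le2K/n$, we have $EW\le C$.

For $A\in\mathcal A_I$ and $t\in I$, any matrix $S$ satisfies $\|[S,A(t)]\|\le2(d+1)\|S\|$. As $A^*(t_j)$ commutes with $\Sigma_j$, the criterion in step 3 of Algorithm 1 is at most $CW/n$ at $A^*$, and hence at $\hat A_b$. The triangle inequality now gives
$$n\sum_{t_j\in I}\mu_j\|[\Sigma_j,\hat A_b(t_j)]\|^2\le CW.$$
For $k\ne l$, put $F=F^b_{kl}=e_k^T\hat A_be_l$. Then $\|F\|_\beta\le C$, and (2) yields
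$$\sum_{t_j\in I}\mu_j(a_j^{kl})^2F(t_j)^2\le CW. \tag{7}$$

**Step 2: from the design to the block.** Write $a=a^{kl}$ and $y=\int_IF^2$. For the oracle version, Lemmas 1 and 2 and (7) give $y\le C\Omega(a)(1+W)$. Therefore $Ey\le C\Omega(a)$.

For Algorithm 1, work on the event $\mathcal E$ of Lemma 5, and let $\pi$ be the permutation given there for this block. The vector $\bar a=\bar a^{\pi(k)\pi(l)}$ satisfies
$$a_j\le C\bar a_j,\qquad \bar a_j\le a_j+C\sqrt{\ell_m}\qquad(t_j\in I).$$
By (6) and Lemma 2, $\Omega_I(\bar a)\le C\Omega(a)$. Since $\mu_j\ge\mu_j^I(\bar a)$, Lemma 1, (7) and Lemma 3(b) give
$$y\le C\Omega(a)\Big\{1+W+\ell_m\sup_IF^2\Big\}\le C\Omega(a)(1+W)+C\ell_m\Omega(a)\,y^{2\beta/(2\beta+1)}.$$
By Young's inequality, the last term is at most $y/2+C\{\ell_m\Omega(a)\}^{2\beta+1}$. Outside $\mathcal E$ we have $y\le C$, and $\mathrm{pr}(\mathcal E^c)\le m^{-2\beta}\le C\Omega(a)$ by (5). Therefore $Ey\le C\psi\{\Omega(a)\}$.

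Now define
$$q_{b,k}(t)^2=\sum_{l\ne k}F^b_{kl}(t)^2,\qquad \eta_k=\sum_{b=1}^B\int_{I_b}q_{b,k}^2.$$
Since $\psi$ is superadditive, we have shown
$$E\eta_k\le C\psi(\Omega_k), \tag{8}$$
and $E\eta_k\le C\Omega_k$ for the oracle version.

**Step 3: tracking one eigenvector.** Lemma 3(b) gives $\sup_{I_b}q_{b,k}\le C\eta_k^{\beta/(2\beta+1)}$. Moreover,
$$q_{b,k}=\|\hat A_be_k-(e_k^T\hat A_be_k)e_k\|.$$
By Lemma 4, at each $t\in I_b$ some signed column of $V_b(t)$ lies within $6q_{b,k}(t)$ of $e_k(t)$.

Suppose $\eta_k\le c_1$, where $c_1$ is small enough that $6q_{b,k}\le1/10$ on every block. Distinct signed columns are at least $\sqrt2$ apart. The nearby signed column is thus unique and, by continuity, the same throughout a block.

At the common endpoint of two blocks, the two selected signed columns are within $1/5$ of each other. Consider the orthogonal matrix of inner products between the two frames. The entry for this pair has modulus at least $0.98$, so the other entries in its row and column have modulus at most $0.2$.

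Step 4 of the algorithm chooses a permutation that maximizes the sum of the moduli of the selected entries, with signs that make those entries nonnegative. If the permutation omitted our pair, a transposition would increase the sum by at least $0.98-0.4$. The pair is therefore matched, with the correct sign. Consequently there are a single index $l_k$ and a single sign $s_k$ with
$$\|s_k\hat e_{l_k}(t)-e_k(t)\|\le6q_{b,k}(t)\le C\eta_k^{\beta/(2\beta+1)} \tag{9}$$
on every block. Hence $\mathcal L_k\le36\eta_k$.

If $\eta_k>c_1$, then $\mathcal L_k\le4\le C\eta_k$. Together with (8) and (1), this proves the bounds for $\mathcal L_k$ and $\mathcal L$ in both theorems.

**Step 4: ranking.** Let $\delta=C\sqrt{\ell_m/n}$ be as in Lemma 5. If $\delta>\tau/4$, then (5) gives $\ell_m\Omega_*\ge c\tau^2$, and the claim holds because the loss is bounded.

Otherwise, consider the event that $\mathcal E$ occurs and $\max_k\eta_k\le c_\tau$, for a small $c_\tau\le c_1$. On this event the indices $l_k$ are distinct. By (9) and Minkowski's inequality,
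$$|\hat R_{l_k}-R_k|\le\delta+C\eta_k^{\beta/(2\beta+1)}<\tau/2.$$
Thus $\hat e_{(k)}=\hat e_{l_k}$ for every $k$, and the loss is at most $36\sum_k\eta_k$. By Markov's inequality, (8) and (5), the complementary event has probability at most $C_\tau\psi(\Omega_*)$. ∎

### B.2. Proof of the lower bounds in Theorem 1

Choose $l\neq k$ with $\Omega(a^{kl})\ge\Omega_k/d$. Take $f$ from Lemma 2 with $I=[0,1]$ and $a=a^{kl}$. Put $\theta=c_0f$, where $c_0\le\lambda_0/4$ is small enough for Lemma 6. Let $P_\pm(t)$ be the rotation by $\pm\theta(t)$ in the coordinate plane $(k,l)$.

The two covariance matrices at $t_j$ share their diagonal, say $s_{j1},\dots,s_{jd}\ge\lambda_0$. Their only nonzero off-diagonal entries are at $(k,l)$ and $(l,k)$, and equal $\pm\Delta_j$, where
$$\Delta_j=\{\lambda_k(t_j)-\lambda_l(t_j)\}\sin\theta(t_j)\cos\theta(t_j),\qquad|\Delta_j|\le c_0n^{-1/2}.$$

Set $\rho=1/(4\sqrt n)$ and $b_j=\Delta_j/(\rho\sqrt{\lambda_0})$, so that $b_j^2\le\lambda_0$. Let $(\xi,\xi')$ be bivariate normal with standard marginals and correlation $\pm\rho$. Let the $\zeta_{ji}$ be standard normal, independent of each other and of $(\xi,\xi')$. Define the coordinates of $X(t_j)$ by
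$$X^{(k)}(t_j)=\sqrt{\lambda_0}\,\xi+\sqrt{s_{jk}-\lambda_0}\,\zeta_{jk},\qquad X^{(l)}(t_j)=b_j\xi'+\sqrt{s_{jl}-b_j^2}\,\zeta_{jl},$$
and $X^{(i)}(t_j)=\sqrt{s_{ji}}\,\zeta_{ji}$ for $i\ne k,l$.

These Gaussian vectors have the required covariances, and $E\|X(t_j)\|^4\le3(\mathrm{tr}\,\Sigma_j)^2\le K$. Both models therefore belong to $\mathcal M(\lambda)$.

The coefficients above do not depend on the sign. By data processing, the Kullback–Leibler divergence between the two laws of the sample is at most that between $n$ copies of $(\xi,\xi')$, namely
$$\frac{2n\rho^2}{1-\rho^2}\le\frac2{15}.$$
This bound does not involve $m$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, shows that the total variation distance is less than $1/2$. Lemmas 6 and 2 give a risk of at least $c\int\theta^2\ge c\Omega_k$. The bound for $\mathcal L^\circ$ follows from (1) on maximizing over $k$. ∎

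### B.3. Proof of Theorem 3

Fix a pair, write $a=a^{kl}$, and put
$$u(t)=\mathrm{dist}(t,Z),\qquad\sigma(t)=n^{-1/2}\{h_*+u(t)\}^{-\gamma},\qquad h(t)=\sigma(t)^{1/\beta}.$$
Since $h_*^{\beta+\gamma}\ge n^{-1/2}$, we have $h(t)\le h_*\le1$. We show that
$$c\,\sigma(t)\le\omega(t;a)\le C\{\sigma(t)+m^{-\beta}\}. \tag{10}$$

*Lower bound.* At design points in the support of $b_{t,h(t)}$, we have $a_j\le C\sqrt n\{h_*+u(t)\}^\gamma=C/\sigma(t)$. A fixed multiple of this bump is therefore feasible.

*Upper bound.* Let $M=4|Z|+2r+2$ and $H=\max\{h(t),MC_0/m\}$. If $H>1/2$, the bound follows from $\omega\le1$. Otherwise, take an interval in $[0,1]$ of length $H$ with endpoint $t$, and divide it into $M$ equal closed pieces. Each piece contains a design point.

Each point of $Z$ is within $H/M$ of at most four pieces. After discarding those pieces, we can select $r+1$ pairwise nonadjacent ones and a design point $t_j$ in each. These points are $H/M$-separated, and they satisfy $u(t_j)\ge H/M$ and $u(t_j)\ge u(t)-H$. Hence $u(t_j)\ge c\{u(t)+H\}$, and
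$$a_j\ge c\sqrt n\,[\kappa+\{u(t)+H\}^\gamma]\ge c/\sigma(t).$$
The last inequality is immediate if $h_*=\kappa^{1/\gamma}$ or $u(t)\ge h_*$. In the remaining case, $\sigma(t)\ge2^{-\gamma}h_*^\beta$, so $H\ge ch_*$ and it holds again. Lemma 3(a) now gives $\omega(t;a)\le C\{H^\beta+\sigma(t)\}$, which proves (10).

*Integration.* Because $Z$ is nonempty and has boundedly many points,
$$\int_0^1\sigma^2\asymp n^{-1}\int_0^1(h_*+x)^{-2\gamma}dx\asymp\Psi_{kl}.$$
With (5), this gives $\Omega(a^{kl})\asymp m^{-2\beta}+\Psi_{kl}$.

*Attainment.* Suppose $m\le\lceil n^{1/\beta}\rceil$. Then $\ell_m\le C\log(en)$, whereas $\Psi_{kl}\le Cn^{-c}$. Also $\ell_m^{1+1/(2\beta)}m^{-2\beta}\le C$. It follows that $\ell_m^{1+1/(2\beta)}\Omega_k\le C$, so $\psi(\Omega_k)\le C\Omega_k$ and Theorem 2 applies.

If $m>n^{1/\beta}$, the thinned design has at most $m'$ points and mesh at most $C/m'$. Its size is thus of order $m'$, and it satisfies Assumption 3 with a larger $C_0$. The preceding case applies to it, with a discretization term of order $n^{-2}\le\Psi_{kl}$. Minimaxity follows from Theorem 1, and the assertions for $\mathcal L$ follow from (1). ∎

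### B.4. Proof of Theorem 4

We use a mixture over hidden locations, a standard device in signal detection (Ingster and Suslina, 2003). Put
$$u=\tfrac12\ell_m^{-1/(2\beta)},\qquad H=\tfrac12\ell_mx\in[u,1/2],\qquad z=\sqrt{\ell_m/(4n)}\le1/2.$$
Divide $(0,H]$ into $\lfloor H/u\rfloor$ equal half-open cells, whose common length lies in $[u,2u)$. For $m\ge m_0$, each cell contains at least $mu/2$ design points. Mark one design point in each cell, and set
$$(\lambda_1,\lambda_2)(t_j)=\begin{cases}(1+z,\,1-z),&t_j\text{ is marked},\\(1,1),&t_j\le H\text{ is unmarked},\\(3/2,\,1/2),&t_j>H.\end{cases}$$
These profiles satisfy Assumption 2 with $\lambda_0=1/2$.

*The size of $\Omega_*$.* For $m\geq m_0$, every subinterval of $[0,1]$ of length $5u$ contains a marked point or a design point beyond $H$. At either kind of point, $a^{12}_j\ge\sqrt{\ell_m}$. Within distance $Cu$ of any $t$ we can thus find $r+1$ such points that are $5u$-separated. Lemma 3(a) gives $\omega(t;a^{12})\le C\ell_m^{-1/2}$.

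For $t>H$, use instead $r+1$ consecutive design points in $(H,1]$ next to $t$. This gives $\omega(t;a^{12})\le C(m^{-\beta}+n^{-1/2})$. For every choice of marks, therefore,
$$\Omega_*\le C(H/\ell_m+m^{-2\beta}+n^{-1})\le Cx.$$

*Two mixtures.* Let $P_\pm$ be the rotations by $\pm\theta$, where $\theta(t)=c_0H^\beta\chi(t/H)$ and $c_0$ is small. Choose the marks uniformly and independently across cells, once for the whole sample. Given the marks, let the observations be Gaussian and independent across times. Denote the resulting laws of the sample by $\mathbb P_\pm$.

Let $\mathbb Q$ be the law with no marks. It is the same for the two frames, since $\Sigma_j$ is then the identity for $t_j\le H$, and $\theta(t_j)=0$ for $t_j>H$.

Under $\mathbb Q$, the likelihood ratio for a mark at $t_j$ has mean one and second moment
$$(1-z^2)^{-n}\le e^{2nz^2}=\sqrt{em}.$$
These ratios are independent across $j$. The density $d\mathbb P_\pm/d\mathbb Q$ is the product, over cells, of their averages within each cell. Hence
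$$E_{\mathbb Q}\Big(\frac{d\mathbb P_\pm}{d\mathbb Q}\Big)^2\le\Big(1+\frac{2\sqrt{em}}{mu}\Big)^{1/u}\le\exp\Big(\frac{2\sqrt e}{\sqrt m\,u^2}\Big),$$
which tends to one as $m\to\infty$.

For $m\ge m_0$, the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is thus at most $1/2$. The maximal risk is at least the risk under either mixture. By Lemma 6 it is at least $c\int\theta^2\ge c(\ell_mx)^{2\beta+1}$. In the stated range of $x$, we have $(\ell_mx)^{2\beta+1}\ge\psi(x)/2$. ∎

## Appendix C: Ancillary lemmas

**Lemma 3.** *(a) Suppose that $t,s_0,\dots,s_r$ lie in a subinterval of $[0,1]$ of length $h$, and that $|s_i-s_{i'}|\ge c_1h$ for $i\ne i'$. Then*
$$|f(t)|\le C\{h^\beta\|f\|_\beta+\max_i|f(s_i)|\},$$
*where $C$ depends on $\beta$ and $c_1$.*

*(b) If $\|f\|_\beta\le C_1$, then $\sup_If^2\le C(\int_If^2)^{2\beta/(2\beta+1)}$, where $C$ depends on $\beta$, $C_1$ and $B$.*

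*Proof.* Let $p$ be the Taylor polynomial of $f$ at $t$, of degree $r$. Within distance $h$ of $t$, we have $|f-p|\le\|f\|_\beta h^\beta$. Part (a) follows from Lagrange's formula for $p(t)=f(t)$, because the Lagrange basis polynomials are bounded by $c_1^{-r}$ at $t$.

For (b), put $y=\int_If^2$, which we may assume positive. Take an interval $U\subset I$ of length $h\le|I|/2$ with endpoint $t$. Equivalence of norms on polynomials gives
$$|f(t)|\le C\Big(h^{-1}\int_Up^2\Big)^{1/2}\le C\{(y/h)^{1/2}+h^\beta\}.$$
Choose $h=cy^{1/(2\beta+1)}$. This is admissible for small $c$, because $y\le C_1^2$. ∎

**Lemma 4.** *Let $A$ be symmetric, with eigenvalues $\nu_l$ at least $1/2$ apart and orthonormal eigenvectors $v_l$. Let $e$ be a unit vector, let $z\in\mathbb R$, and let $\nu_l$ be an eigenvalue nearest to $z$. Then $\min_{s=\pm1}\|sv_l-e\|\le6\|Ae-ze\|$.*

*Proof.* All other eigenvalues are at least $1/4$ from $z$, so $1-(e^Tv_l)^2\le16\|Ae-ze\|^2$. Moreover, $\min_s\|sv_l-e\|^2=2(1-|e^Tv_l|)\le2\{1-(e^Tv_l)^2\}$. ∎

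**Lemma 5.** *Under Assumption 1, for $\delta=C\sqrt{\ell_m/n}$ with $C$ large enough, the event*
$$\mathcal E=\{\max_j\|\tilde\Sigma_j-\Sigma_j\|\le\delta\}$$
*has probability at least $1-m^{-2\beta}$. On $\mathcal E$, each block $I$ has a permutation $\pi$ such that*
$$|\tilde\lambda_{\pi(k),j}-\lambda_k(t_j)|\le2d(4d+1)\delta\qquad\text{for all }k\text{ and all }t_j\in I.$$

*Proof.* Note that $J\le C\ell_m$. If $J>n_1$, then $\|\Sigma_j\|\le\sqrt K\le\delta$, and $\mathcal E$ always holds.

Otherwise, by Chebyshev's inequality, a given entry of a group average errs by more than $2\{K/\lfloor n_1/J\rfloor\}^{1/2}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J/8}\le d^{-2}m^{-1-2\beta}$. A union bound over entries and times proves the first assertion.

Let $\tilde A$ be the minimizer in step 1 of Algorithm 1. On $\mathcal E$, comparison with $A^*$ gives $\|[\tilde\Sigma_j,\tilde A(t_j)]\|\le2d\delta$ for $t_j\in I$. In the eigenbasis of $\tilde A(t_j)$, the commutator multiplies each off-diagonal entry of $\tilde\Sigma_j$ by a number of modulus at least $1/2$. Therefore
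$$\|\tilde\Sigma_j\tilde v_l(t_j)-\tilde\lambda_{l,j}\tilde v_l(t_j)\|\le4d\delta.$$
Replacing $\tilde\Sigma_j$ by $\Sigma_j$ and taking the inner product with $e_k(t_j)$, we obtain
$$|\lambda_k(t_j)-\tilde\lambda_{l,j}|\;|e_k(t_j)^T\tilde v_l(t_j)|\le(4d+1)\delta. \tag{11}$$

The matrix with entries $\{e_k(c_I)^T\tilde v_l(c_I)\}^2$ is doubly stochastic. By the theorems of Birkhoff and Carathéodory, it is a convex combination of at most $d^2$ permutation matrices. Some permutation $\pi$ thus satisfies $|e_k(c_I)^T\tilde v_{\pi(k)}(c_I)|\ge1/d$ for every $k$.

For $t\in I$, apply Lemma 4 to $\tilde A(t)$, with $e=\tilde v_l(c_I)$ and $z$ the corresponding eigenvalue of $\tilde A(c_I)$. By Weyl's inequality, the eigenvalue of $\tilde A(t)$ nearest to $z$ has index $l$. Hence $\tilde v_l(t)$ is within $6\epsilon_0$ of $\pm\tilde v_l(c_I)$. Also $\|e_k(t)-e_k(c_I)\|\le\epsilon_0$. Throughout $I$, it follows that
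$$|e_k(t)^T\tilde v_{\pi(k)}(t)|\ge1/d-7\epsilon_0=1/(2d).$$
Substituting this in (11) completes the proof. ∎

**Lemma 6.** *Let $P_\pm(t)$ be the rotations by $\pm\theta(t)$ in the coordinate plane $(k,l)$. If $\|\theta\|_\beta$ is at most a small constant depending on $\beta$, then $\|P_\pm\|_\beta\le1$. If, moreover, two laws $\mathbb P_\pm$ of the data are within $1/2$ in total variation, then every estimator satisfies*
$$\max_\pm E_\pm\,\mathcal L_k^\circ(\hat P,P_\pm)\ge c\int_0^1\theta^2.$$

*Proof.* The first assertion follows from the chain rule. We may also assume $|\theta|\le1/4$.

At a fixed time, the $k$th columns $e_k^\pm$ of $P_\pm$ are $2|\sin\theta|$ apart. Let $d_\pm$ be their distances to the nearest signed columns of $\hat P$. If these signed columns coincide, then $d_++d_-\ge2|\sin\theta|$. If they differ, they are at least $\sqrt2$ apart, and
$$d_++d_-\ge\sqrt2-2|\sin\theta|\ge2|\sin\theta|.$$
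Thus, for every outcome,
$$\mathcal L_k^\circ(\hat P,P_+)+\mathcal L_k^\circ(\hat P,P_-)\ge2\int_0^1\sin^2\theta.$$
Integrate this inequality against $\min(d\mathbb P_+,d\mathbb P_-)$, which has total mass at least $1/2$. ∎

## References

Antoniadis, A., Pensky, M. and Sapatinas, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: Minimax global convergence rates and adaptivity. *ESAIM Probab. Stat.* **18** 1–41.

Brown, L.D. and Purves, R. (1973). Measurable selections of extrema. *Ann. Statist.* **1** 902–912.

Cai, T.T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* **39** 2330–2355.

Chen, B., Chen, E.Y., Bolivar, S. and Chen, R. (2024). Time-varying matrix factor models. arXiv:2404.01546.

Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

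Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* **14** 1–27.

Heinonen, J. (2001). *Lectures on Analysis on Metric Spaces*. New York: Springer.

Hu, X. and Yao, F. (2024). Dynamic principal component analysis in high dimensions. *J. Amer. Statist. Assoc.* **119** 308–319.

Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math.* **19** 1145–1190.

Maehara, T. and Murota, K. (2011). Algorithm for error-controlled simultaneous block-diagonalization of matrices. *SIAM J. Matrix Anal. Appl.* **32** 605–620.

Micchelli, C.A. and Rivlin, T.J. (1977). A survey of optimal recovery. In *Optimal Estimation in Approximation Theory* 1–54. New York: Plenum.

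Motta, G., Wu, W.B. and Pourahmadi, M. (2023). $\sqrt2$-estimation for smooth eigenvectors of matrix-valued functions. *Biometrika* **110** 1077–1098.

Pietsch, A. (1967). Absolut $p$-summierende Abbildungen in normierten Räumen. *Studia Math.* **28** 333–353.

Shao, L. and Yao, F. (2025). Dynamic principal component analysis from a global perspective. *Bernoulli* **31** 649–670.
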